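\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\RR}{{\mathbb R}}
\newcommand{\CC}{{\mathbb C}}
\newcommand{\cO}{{\mathcal O}}
\newcommand{\one}{{\mathbf 1}}
\DeclareMathOperator{\conv}{co}
\newcommand{\demo}{\hfill$\triangleleft$}

\title{On Relaxed In-Block Controllability of Affine Systems:\\ A Short Proof by Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An affine system is relaxed in-block controllable (RIBC) if any interior point of a polytope $X$ can be steered to any other, with uniformly bounded inputs, inside the interior of a polytope $X'\supseteq X$. Helwa and Caines found necessary conditions for RIBC in terms of two convex sets lying between $X$ and $X'$, and proved them sufficient when these two sets are simplicial polytopes. We give a short, self-contained proof of their theorem. For sufficiency, we average many trajectories, no two of which leave $X'$ at the same time. The argument shows that the two sets may be arbitrary polytopes, and that they need not share an interior equilibrium as long as the interior of $X'$ contains a possible equilibrium. Taking $X'=X$ extends the known criterion for in-block controllability to all full-dimensional polytopes.
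\end{abstract}

\section{Introduction}
Kalman's rank condition decides whether a linear system can be steered between any two states, but it says nothing about where the state goes on the way. In-block controllability (IBC), which comes from the hierarchical control theory of \citet{CW98}, requires the transfer to take place inside a prescribed safe region. \citet{HC14} characterized IBC for affine systems on simplicial polytopes. They also introduced a relaxed notion, RIBC, in which the endpoints lie in a polytope $X$ of nominal states while the transient may use a larger polytope $X'$ \citep{HC16}.

The main theorem of \citet{HC16} is stated in three parts, their Theorems 4.1, 4.5 and 4.8, according to the position of the set $\cO$ of possible equilibria. It says that RIBC implies controllability and the existence of two compact convex sets $X_1,X_2$ between $X$ and $X'$ which satisfy the invariance and the backward invariance conditions, respectively, and whose interiors share a point of $\cO$. Conversely, these conditions imply RIBC if $X_1,X_2$ are simplicial polytopes.

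Their proof, the only one known to us, takes its main steps from \citet{HC14}. For sufficiency, one builds a continuous piecewise linear feedback, proves that the closed-loop trajectories approach $\cO$, constructs a second control that slides along $\cO$ to a chosen equilibrium, and repeats all this in reverse time. The convergence proof is where the polytopes must be simplicial; see the account of \citet[proof of Theorem 4.3]{HS16}, who remove that assumption for IBC under an extra condition at each vertex. Necessity is proved separately for each position of $\cO$, and in one of them controllability requires a Kalman decomposition and four spectral cases.

In this paper we prove the whole theorem without distinguishing cases and without using any result of those papers. To join $x$ to $y$, take a safe trajectory leaving $x$ and a safe trajectory arriving at $y$. Controllability lets us switch from the first to the second in one time unit, at the price of a bounded violation of the constraints. If we make the switch in $N$ different time slots and average the $N$ resulting trajectories, the violation is divided by $N$, and a slight rescaling removes it. This replaces the feedback, the convergence analysis and the sliding control. It works for arbitrary polytopes $X_1,X_2$, and it needs an equilibrium only in the interior of $X'$. For necessity, the mean of a periodic trajectory supplies the equilibrium, and one monotone function gives controllability.

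Several ingredients have precedents. The closest result outside the IBC literature is that of \citet{SM14}, who proved null-controllability of the interior of controlled invariant sets of constrained linear systems; see also their discrete-time control scheme \citep{SM15}. Dividing a transfer into many small ones in order to respect constraints is the staircase method, used between steady states by \citet{PZ17} and also between nonconstant trajectories by \citet{LM20}. Our average is a closed form of such a staircase, placed between a forward and a backward trajectory. Lemma \ref{lem:polytope} is a known device, which we prove for completeness: it is a continuous-time form of the vertex control of \citet{GC86}; see \citet{BM08}. Finally, the idea of obtaining the invariant set from the trajectories themselves is that of \citet{HC16}, and deriving invariance conditions from difference quotients is standard in reach control \citep{BG12}.

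Section \ref{sec:back} lists the textbook facts that we need, and Section \ref{sec:ibc} recalls IBC. Section \ref{sec:ribc} contains the proof and its consequences. Section \ref{sec:ex} gives two examples.

\emph{Notation.} We write $K^\circ$, $\overline K$, $\partial K$ and $\conv K$ for the interior, closure, boundary and convex hull of $K\subseteq\RR^n$, and $d_K$ for the distance to $K$. Norms are Euclidean, and $\one$ is the column vector of ones.

\section{Background}
\label{sec:back}
A \emph{convex body} is a compact convex subset of $\RR^n$ with nonempty interior. A \emph{polytope} will always mean a convex body that is the convex hull of finitely many points. It is \emph{simplicial} when each facet is a simplex. For a convex body $K$ and $\alpha,\beta\ge0$ we have $\alpha K+\beta K=(\alpha+\beta)K$. If $0\in K^\circ$, then $\theta K\subseteq K^\circ$ for $0\le\theta<1$.

The \emph{tangent cone} $T_K(x)$ at $x\in K$ consists of the vectors $v$ with $\liminf_{t\downarrow0}d_K(x+tv)/t=0$. If $K$ is a polytope with vertices $v_1,\dots,v_r$, then $T_K(v_j)$ is the set of nonnegative combinations of the vectors $v_i-v_j$.

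We use two classical facts about the unconstrained system $\dot x=Ax+Bu$.
\begin{itemize}
\item[(F1)] \citep{K60} If $(A,B)$ is controllable, then $W:=\int_0^1e^{-As}BB^Te^{-A^Ts}\,ds$ is invertible, and the input $u(t)=B^Te^{-A^Tt}W^{-1}(e^{-A}y-x)$ steers $x$ to $y$ in unit time. In particular, the input and the state on $[0,1]$ are bounded by a fixed multiple of $\|x\|+\|y\|$.
\item[(F2)] \citep{H69} If $(A,B)$ is not controllable, then $\eta^TA=\mu\eta^T$ and $\eta^TB=0$ for some nonzero $\eta\in\CC^n$ and some $\mu\in\CC$.
\end{itemize}

\section{In-Block Controllability}
\label{sec:ibc}
Throughout, we study the system
\begin{equation}
\label{eq:sys}
\dot x=Ax+Bu+a,\qquad x\in\RR^n,\quad u\in\RR^m,
\end{equation}
with measurable, locally bounded inputs. Time shifts, concatenations and convex combinations of trajectories are again trajectories. When $a=0$, so are linear combinations.

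The set of possible equilibria is
\[
\cO:=\{z\in\RR^n: Az+B\bar u+a=0\text{ for some }\bar u\in\RR^m\}.
\]
For such a pair $(z,\bar u)$, the variables $x-z$ and $u-\bar u$ satisfy \eqref{eq:sys} with $a=0$. We call this \emph{moving the origin to $z$}. It alters any bound on the inputs by at most $\|\bar u\|$.

\begin{definition}[IBC; \citealp{HC14}]
The system \eqref{eq:sys} is \emph{IBC} w.r.t.\ a polytope $X$ if, for some $M>0$, every $x\in X^\circ$ can be steered to every $y\in X^\circ$ in finite time along a trajectory in $X^\circ$ with $\|u(t)\|\le M$.
\end{definition}

For a convex body $K$, the \emph{invariance conditions} and the \emph{backward invariance conditions} at $x\in\partial K$ are, respectively,
\[
Ax+Bu+a\in T_K(x)\qquad\text{and}\qquad -(Ax+Bu+a)\in T_K(x).
\]
Each is called \emph{solvable at $x$} if some $u\in\RR^m$ satisfies it, and \emph{solvable} if it is solvable at every $x\in\partial K$. For a simplicial polytope $X$ with $X^\circ\cap\cO\ne\emptyset$, \citet{HC14} showed that IBC is equivalent to controllability of $(A,B)$ together with solvability of both conditions at the vertices of $X$. We shall recover this in Corollary \ref{cor:ibc}.

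\section{Relaxed In-Block Controllability}
\label{sec:ribc}
In this section $X\subseteq X'$ are convex bodies. In \citet{HC16} they are polytopes, but we do not need this.

\begin{definition}[RIBC; \citealp{HC16}]
The system \eqref{eq:sys} is \emph{RIBC} w.r.t.\ $X$ through $X'$ if, for some $M>0$, every $x\in X^\circ$ can be steered to every $y\in X^\circ$ in finite time along a trajectory in $X'^\circ$ with $\|u(t)\|\le M$.
\end{definition}

Call a trajectory \emph{$M$-safe} if it is defined on all of $\RR$, stays in $X'$, and has input bounded by $M$. Let $S_M$ be the set of states visited by $M$-safe trajectories. The time of the visit can be prescribed by a time shift. Hence $S_M$ is convex, because convex combinations of $M$-safe trajectories are $M$-safe. Both directions of the proof pass through this set.

\subsection{Necessary conditions}

\begin{theorem}
\label{thm:set}
Suppose that \eqref{eq:sys} is RIBC w.r.t.\ $X$ through $X'$, with input bound $M$. Then $X^\circ\subseteq S_M$, and $K:=\overline{S_M}$ is a convex body with $X\subseteq K\subseteq X'$ and $K^\circ\cap\cO\neq\emptyset$. The invariance and the backward invariance conditions of $K$ are solvable with $\|u\|\le M$.
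\end{theorem}

\begin{proof}
Let $x\in X^\circ$. Steer $x$ to a different point of $X^\circ$ and back, and extend periodically. This gives an $M$-safe trajectory $\xi$ with $\xi(0)=x$ and some period $T>0$. Thus $X^\circ\subseteq S_M\subseteq X'$, and $K$ is a convex body between $X$ and $X'$.

Let $z$ and $\bar u$ be the means of $\xi$ and of its input over $[0,T]$. Integrating \eqref{eq:sys} gives $Az+B\bar u+a=0$, so $z\in\cO$. If $z\notin K^\circ$, there is $h\ne0$ with $h^T(y-z)\le0$ for all $y\in K$. The continuous function $h^T(\xi(t)-z)$ is then nonpositive, and it is negative at $t=0$ because $x\in K^\circ$. This is impossible, as its mean is zero. So $z\in K^\circ$.

Now fix any $x\in K$ and $\sigma\in\{1,-1\}$. For each integer $k\ge1$, choose an $M$-safe trajectory $\xi_k$ with $\|\xi_k(0)-x\|\le k^{-2}$, and let $\bar u_k$ be the mean of its input between the times $0$ and $\sigma/k$. The speeds of $M$-safe trajectories are uniformly bounded, so integrating \eqref{eq:sys} gives
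\[
\xi_k(\sigma/k)=x+\frac{\sigma}{k}\,(Ax+B\bar u_k+a)+O(k^{-2}).
\]
The left side lies in $K$, and a subsequence of $(\bar u_k)$ converges to some $u$ with $\|u\|\le M$. By the definition of the tangent cone, $\sigma(Ax+Bu+a)\in T_K(x)$.
\end{proof}

\begin{theorem}
\label{thm:ctrb}
RIBC of \eqref{eq:sys} w.r.t.\ $X$ through $X'$ implies that $(A,B)$ is controllable.
\end{theorem}

\begin{proof}
By Theorem \ref{thm:set}, we may move the origin to a point of $\cO$. Suppose that $(A,B)$ is not controllable. Take $\eta,\mu$ from (F2), and put $g(x):=|\eta^Tx|$. Every trajectory satisfies $g(\xi(t))=e^{t\operatorname{Re}\mu}g(\xi(0))$. So $g$ is nonincreasing along all trajectories or nondecreasing along all of them. Since any two points of $X^\circ$ are joined in both directions, $g$ is constant on $X^\circ$. But the open set $X^\circ$ contains a point $x$ with $g(x)>0$, and it contains $\rho x$ for some $\rho>1$. Then $g(\rho x)>g(x)$, a contradiction.
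\end{proof}

\subsection{Sufficient conditions}

We first turn the invariance conditions of a polytope into trajectories.

\begin{lemma}
\label{lem:polytope}
Suppose that the invariance conditions of a polytope $P$ are solvable at its vertices. Then there is $M>0$ such that every $x\in P$ is the initial state of a trajectory $[0,\infty)\to P$ with input bounded by $M$.
\end{lemma}

\begin{proof}
Let $v_1,\dots,v_r$ be the vertices. Choose inputs $u_j$ and numbers $Q_{ij}\ge0$, for $i\ne j$, such that
\[
Av_j+Bu_j+a=\sum_{i\ne j}Q_{ij}(v_i-v_j),
\]
and set $Q_{jj}:=-\sum_{i\ne j}Q_{ij}$. With $V:=[v_1\ \cdots\ v_r]$ and $U:=[u_1\ \cdots\ u_r]$, we have
\[
AV+BU+a\one^T=VQ,\qquad \one^TQ=0.
\]
Write $x=V\lambda_0$ with $\lambda_0\ge0$ and $\one^T\lambda_0=1$, and let $\lambda(t):=e^{tQ}\lambda_0$ for $t\ge0$. Then $\one^T\lambda(t)=1$. Also $\lambda(t)\ge0$, since $e^{tQ}=e^{-ct}e^{t(Q+cI)}$ and $Q+cI$ has nonnegative entries for large $c$. Therefore $\xi:=V\lambda$ stays in $P$, the input $u:=U\lambda$ is bounded by $\max_j\|u_j\|$, and $\dot\xi=VQ\lambda=A\xi+Bu+a$.
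\end{proof}

The next lemma is the averaging argument.

\begin{lemma}
\label{lem:average}
Suppose that $(A,B)$ is controllable, $X'^\circ\cap\cO\ne\emptyset$, and $X^\circ\subseteq S_M$ for some $M>0$. Then \eqref{eq:sys} is RIBC w.r.t.\ $X$ through $X'$.
\end{lemma}

\begin{proof}
Move the origin to a point of $X'^\circ\cap\cO$, adjusting $M$, so that $a=0$ and $0\in X'^\circ$. By (F1), there are $L\ge1$ and $M'\ge M$ such that any point of $X'$ can be steered to any point of $X'$ in unit time, inside $LX'$, with input bounded by $M'$.

Let $x,y\in X^\circ$. Choose an integer $N\ge1$ so large that $\rho x,\rho y\in X^\circ$, where $\rho:=(N+L)/N$. Take $M$-safe trajectories $p$ and $q$ with $p(0)=\rho x$ and $q(N)=\rho y$. For $k=1,\dots,N$, let $w_k$ be the trajectory that
\begin{itemize}
\item follows $p$ on $[0,k-1]$,
\item moves from $p(k-1)$ to $q(k)$ on $[k-1,k]$ by the unit-time transfer above,
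\item follows $q$ on $[k,N]$.
\end{itemize}
Each $w_k$ runs from $\rho x$ to $\rho y$ with input bounded by $M'$. Hence
\[
w:=\frac{w_1+\dots+w_N}{N+L}
\]
is a trajectory from $x$ to $y$ with input bounded by $M'$, and $M'$ does not depend on $x,y$. For $t\in[k-1,k]$ we have $w_k(t)\in LX'$, while $w_j(t)\in X'$ for all $j\ne k$. By convexity,
\[
w(t)\in\frac{N-1+L}{N+L}\,X'\subseteq X'^\circ. \qedhere
\]
\end{proof}

\subsection{The main result}

\begin{theorem}
\label{thm:main}
Let $X\subseteq X'$ be convex bodies, for instance polytopes. RIBC of \eqref{eq:sys} w.r.t.\ $X$ through $X'$ implies the following.
\begin{itemize}
\item[(i)] The pair $(A,B)$ is controllable.
\item[(ii)] Some convex body $X_1$ with $X\subseteq X_1\subseteq X'$ has solvable invariance conditions.
\item[(iii)] Some convex body $X_2$ with $X\subseteq X_2\subseteq X'$ has solvable backward invariance conditions.
\item[(iv)] These sets can be chosen so that $X_1^\circ\cap X_2^\circ\cap\cO\ne\emptyset$.
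\end{itemize}
Conversely, suppose that (i)--(iii) hold with polytopes $X_1,X_2$, simplicial or not, and that $X'^\circ\cap\cO\ne\emptyset$, as is the case under (iv). Then \eqref{eq:sys} is RIBC w.r.t.\ $X$ through $X'$.
\end{theorem}

\begin{proof}
Theorem \ref{thm:ctrb} gives (i), and Theorem \ref{thm:set} gives (ii)--(iv) with $X_1=X_2=K$.

For the converse, let $x\in X$. Lemma \ref{lem:polytope} gives a trajectory $[0,\infty)\to X_1$ starting at $x$. Applying the lemma to $X_2$ and $(-A,-B,-a)$, and reversing time, gives a trajectory $(-\infty,0]\to X_2$ of \eqref{eq:sys} ending at $x$. Their concatenation is $M$-safe for an $M$ independent of $x$. So $X\subseteq S_M$, and Lemma \ref{lem:average} applies.
\end{proof}

\begin{remark}
Theorem \ref{thm:main} contains all three cases of \citet{HC16}. If $X'^\circ\cap\cO=\emptyset$, then (iv) fails and the system is not RIBC; this is their Theorem 4.1. If $X^\circ\cap\cO\ne\emptyset$, then (iv) is automatic, and we obtain their Theorem 4.5. The remaining case is their Theorem 4.8. The two further sufficient conditions in their Remark 4.3 are covered as well. Polytopes satisfying the strict invariance conditions fall under Theorem \ref{thm:main}. For ellipsoids made forward and backward invariant by linear feedback, the closed-loop trajectories take the place of Lemma \ref{lem:polytope}.
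\end{remark}

The proof of the theorem of Helwa and Caines is now complete. We add two consequences.

\begin{corollary}
\label{cor:ibc}
Let $X$ be any polytope. The system \eqref{eq:sys} is IBC w.r.t.\ $X$ if and only if $(A,B)$ is controllable, $X^\circ\cap\cO\ne\emptyset$, and the invariance and the backward invariance conditions of $X$ are solvable at its vertices.
\end{corollary}

\begin{proof}
Take $X'=X$ in Theorem \ref{thm:main}, which forces $X_1=X_2=X$. The proof of the converse used the conditions only at the vertices.
\end{proof}

For general convex bodies $X_1,X_2$, we make no claim that (i)--(iv) alone are sufficient. They do characterize RIBC once the inputs are required to be uniformly bounded.

\begin{corollary}
\label{cor:exact}
Let $X\subseteq X'$ be convex bodies. The system \eqref{eq:sys} is RIBC w.r.t.\ $X$ through $X'$ if and only if $X'^\circ\cap\cO\ne\emptyset$ and (i)--(iii) hold with the inputs in (ii) and (iii) bounded by some constant $M$.
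\end{corollary}

\begin{proof}
Necessity is contained in Theorems \ref{thm:set} and \ref{thm:ctrb}. For sufficiency we use, here only, the viability theorem \citep[Chapter 4]{AC84}: if $K\subseteq\RR^n$ is compact, $F$ is an upper semicontinuous map on $K$ with nonempty compact convex values, and $F(x)\cap T_K(x)\ne\emptyset$ for all $x\in K$, then every point of $K$ is the initial state of a solution $\xi:[0,\infty)\to K$ of $\dot\xi\in F(\xi)$. Put $F(x):=\{Ax+Bu+a:\|u\|\le M\}$, and apply this to $F$ on $X_1$ and to $-F$ on $X_2$. Concatenating as before, we obtain through each point of $X$ a solution $\xi:\RR\to X'$ of $\dot\xi\in F(\xi)$. It is generated by the measurable input $B^+(\dot\xi-A\xi-a)$, where $B^+$ is the pseudoinverse. This input has least norm, so it is bounded by $M$ after modification on a null set. Hence $X\subseteq S_M$, and Lemma \ref{lem:average} applies.
\end{proof}

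\section{Examples}
\label{sec:ex}
Each of the following examples uses sets $X_1,X_2$ that violate one of the two hypotheses we have removed.

\begin{example}[No shared interior equilibrium]
Take the double integrator $\dot x_1=x_2$, $\dot x_2=u$ and the square $X=[0,1]^2$, as in Example 4.2 of \citet{HC16}, but let $X'=[-1,2]\times[-\varepsilon,1]$ with $\varepsilon\ge0$. The system is controllable and $\cO$ is the $x_1$-axis. The polytopes
\[
X_1=\conv\{(0,0),(0,1),(1,1),(2,0)\},\qquad X_2=\conv\{(-1,0),(0,1),(1,1),(1,0)\}
\]
lie between $X$ and $X'$. At the vertices, in the order listed, the inputs $0,0,-1,0$ solve the invariance conditions of $X_1$, and the inputs $0,1,0,0$ solve the backward invariance conditions of $X_2$. Linear interpolation solves them along the edges. Neither $X_1^\circ$ nor $X_2^\circ$ meets $\cO$. Nevertheless, Theorem \ref{thm:main} shows that the system is RIBC w.r.t.\ $X$ through $X'$ exactly when $\varepsilon>0$. \demo
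\end{example}

\begin{example}[Non-simplicial polytopes]
Take the triple integrator $\dot x_1=x_2$, $\dot x_2=x_3$, $\dot x_3=u$, with $X=[-\frac14,\frac14]^3$ and $X'=[-1,1]\times[-2,2]\times[-4,4]$. It is controllable, and $0\in X'^\circ\cap\cO$. Put $y_1=x_1$, $y_2=x_1+x_2$ and $y_3=x_1+2x_2+x_3$. Under $u=-x_2-2x_3$ we have
\[
\dot y_1=y_2-y_1,\qquad \dot y_2=y_3-y_2,\qquad \dot y_3=0,
\]
so the invariance conditions of the parallelepiped $X_1=\{x:\max_i|y_i|\le1\}$ are solvable. Also $X\subseteq X_1\subseteq X'$. Changing the signs of $x_2$ and $u$ turns the system into its time reversal, so the reflection of $X_1$ in the plane $x_2=0$ serves as $X_2$. Neither set is simplicial, and Theorem \ref{thm:main} gives RIBC. \demo
\end{example}

\section{Conclusion}
We have proved the theorem of Helwa and Caines on RIBC from elementary convexity and two textbook facts about controllability. Averaging over time gives the equilibrium and the invariance conditions, and averaging over switching times gives the connecting trajectories. The sufficient conditions hold for arbitrary polytopes $X_1,X_2$ whenever $X'^\circ$ contains a possible equilibrium. With the viability theorem, they extend to convex bodies whose invariance conditions are solvable by uniformly bounded inputs.

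\end{document}
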